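# The Largest Possible Gain over Stratified Single-Index Importance Sampling for Monotone Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified single-index importance sampling (SSIS) estimates a probability by changing and stratifying the distribution of one index. We determine how much can still be gained once its proposal is optimal. We consider events that are monotone in the index, count evaluations of their indicator, and compare SSIS with all adaptive randomized algorithms. The criterion is the asymptotic worst-case mean squared error over events with nearly the same conditional probabilities given the index. If optimal SSIS reduces the Monte Carlo variance by the factor $\kappa=(\sinh(a)/a)^2$, then no algorithm gains a further factor larger than $2a^2/(2a-1+e^{-2a})$, which grows like $\frac12\log\kappa$. This value is exact for every $\kappa>1$: a simple unbiased estimator approaches it on explicit rare events. We also characterize the minimax variance and show that it lies between $1$ and $2.62$ times the variance of conditional Monte Carlo.

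**Keywords.** Single-index model, importance sampling, stratified sampling, line sampling, minimax lower bound

## 1 Introduction

Risk management and reliability analysis often require a small probability $\mu=\mathbb E(\Psi(\boldsymbol X))$, where $\Psi$ is an indicator that is expensive to evaluate. Plain Monte Carlo (MC) with $n$ evaluations has variance $V_{\rm MC}/n$, where $V_{\rm MC}=\mu(1-\mu)$. Importance sampling and stratification along a well-chosen direction can do much better; see Glasserman et al. (1999).

Hintz et al. (2021) develop this idea for a general index $T=T(\boldsymbol X)$. Their SSIS estimator draws a stratified sample of $T$ from a proposal density and completes each draw by sampling from $\boldsymbol X\mid T$. With $m(t)=\mathbb E(\Psi\mid T=t)$, their Proposition 2.3 gives the best asymptotic variance constant over all proposals as
$$V_{\rm SSIS}=\Big(\mathbb E\sqrt{m(T)(1-m(T))}\Big)^2 .$$
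This optimizes within one family of estimators. It leaves open how much a different algorithm could gain from the same information, namely the index and the function $m$.

We answer this question for events that are monotone in the index, as loss events typically are. Let $V^*$ be the local minimax variance constant over all algorithms, including biased, adaptive and quasi-Monte Carlo ones. Write $\kappa=V_{\rm MC}/V_{\rm SSIS}$ for the reduction that SSIS has already achieved. Our main result is that, for every $\kappa>1$,
$$\sup\frac{V_{\rm SSIS}}{V^*}=\Lambda(\kappa):=\frac{2a^2}{2a-1+e^{-2a}},\qquad\text{where } a>0 \text{ solves }\ \frac{\sinh a}{a}=\sqrt\kappa, \tag{1}$$
and the supremum is over monotone events with this value of $\kappa$. For example, after SSIS has reduced the variance by $10^4$, a further factor of about $7.8$ is sometimes available, and a larger one never is.

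The gain comes from evaluating $\Psi$ at several values of the index while the remaining randomness is held fixed. Hintz et al. (2021, Remark 3.2) mention that conditional samples can sometimes be moved between index values, as a way to speed up sampling. We show that unbiased rules of this kind, applied independently to each sample, are asymptotically minimax. These results and their relation to earlier work are in Section 2.

Section 3 gives a version that needs no pilot runs. Section 4 shows that the gain is unbounded already in the linear test model of Hintz et al. Section 5 concludes, and the appendix contains the proofs.

## 2 Minimax variance and the gain over SSIS

### 2.1 Notation and definitions

We write the input as a pair $(T,\boldsymbol Y)$ with independent components. The *residual* $\boldsymbol Y$ consists of the random numbers used to sample $\boldsymbol X\mid T$. For $\boldsymbol X\sim{\rm N}_d(\boldsymbol 0,I_d)$ and $T=\boldsymbol\beta^\top\boldsymbol X$ with $\|\boldsymbol\beta\|=1$, one can take $\boldsymbol Y=\boldsymbol X-\boldsymbol\beta T$. We assume that $T$ has a positive density on an interval and that the law of $\boldsymbol Y$ has no atoms.

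An event is *monotone* if $\Psi(t,\boldsymbol y)=\mathbf 1\{t>t^*(\boldsymbol y)\}$ for a measurable, possibly infinite, threshold $t^*$. Put
$$s=\mathbb P(T>t),\qquad U(\boldsymbol y)=\mathbb E(\Psi(T,\boldsymbol y)).$$
Then $\Psi(t,\boldsymbol y)=\mathbf 1\{U(\boldsymbol y)>s\}$. An evaluation therefore answers the *question* "is $U(\boldsymbol y)>s$?" for a chosen $\boldsymbol y$ and $s\in(0,1)$. For convenience we also allow, and count, questions with $s<0$ or $s\ge1$, whose answers are known.

Write $U=U(\boldsymbol Y)$. The *profile* of the event is $p(s)=\mathbb P(U>s)=m(t)$ for $s\in(0,1)$. With $v=\sqrt{p(1-p)}$,
$$\mu=\int_0^1p(s)\,{\rm d}s,\qquad V_{\rm SSIS}=c^2,\quad c=\int_0^1v(s)\,{\rm d}s,\qquad \sigma^2={\rm Var}(U).$$
Here $\sigma^2$ is the variance of conditional MC (CMC) with the index integrated out exactly. We assume $\sigma>0$, which excludes only events determined by $T$. The Cauchy–Schwarz inequality gives $\kappa\ge1$, and we set $\Lambda(1)=1$.

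An *algorithm* makes at most $n$ evaluations at arbitrary points, chosen adaptively and with randomization, and returns an arbitrary estimate $\hat\mu_n$. Define
$$r_n(p,\delta)=\inf_{\hat\mu_n}\ \sup_{\Psi:\ \|p_\Psi-p\|_\infty\le\delta}\mathbb E(\hat\mu_n-\mu_\Psi)^2,\qquad V^*=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\,n\,r_n(p,\delta), \tag{2}$$
where $\Psi$ ranges over monotone events, with profile $p_\Psi$ and probability $\mu_\Psi$. The algorithm may depend on $p$, just as a calibrated SSIS estimator depends on an approximation of $m$.

### 2.2 Optimal line rules

A *line rule* is a randomized procedure that asks $N\ge1$ questions about a single unknown $u\in[0,1]$ and returns a number $Z$. We require that $N$ and $Z$ be bounded and that $\mathbb E(Z\mid u)=u$ for every $u$. Averaging a line rule over independent residuals gives an estimator that is unbiased for every monotone event.

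**Proposition 2.1 (Minimax variance).** For every monotone event,
$$V^*=\inf\ \mathbb E(N)\,{\rm Var}(Z),$$
where the infimum is over line rules applied to $u=U$. Replacing $\limsup$ by $\liminf$ in (2) gives the same value. If each evaluation revealed $U(\boldsymbol y)$ exactly, both limits would still be at least $\sigma^2$.

We will use three line rules.

1. *One question.* Draw $S$ from a density $g$ on $(0,1)$ that is bounded away from zero, and return $Z=\mu+(\mathbf 1\{u>S\}-p(S))/g(S)$. Its variance is $\int v^2/g$, the SSIS constant for the proposal $g$.
2. *One-sided ladder with step $\Delta$.* Draw $\xi\sim{\rm U}(0,1)$ and ask at $\Delta\xi,\Delta(\xi+1),\dots$ until the answer is no. Return $Z=\Delta K$, where $K$ is the number of positive answers.
3. *Two-sided ladder with step $\Delta$.* Ask at $S\sim{\rm U}(\mu-\Delta/2,\mu+\Delta/2)$. Move along $S+\Delta\mathbb Z$ towards $u$ until the answer changes, and return the midpoint of the last step.

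**Proposition 2.2 (Comparison with CMC).** For every monotone event,
$$\sigma^2\le V^*\le\min\big\{V_{\rm SSIS},\ (\sigma+\mu)^2,\ 2.62\,\sigma^2\big\}.$$
The second upper bound is achieved by the one-sided ladder with $\Delta=\sigma$, and the third by the two-sided ladder with $\Delta=3^{1/4}\sigma$. The constant $2.62$ cannot be replaced by any number below $9/4$.

**Remark 2.3.**

1. The best relative error per evaluation, $\sqrt{V^*}/\mu$, lies between $\sigma/\mu$ and $\sigma/\mu+1$. In particular, $V^*\sim\sigma^2$ when $\sigma/\mu\to\infty$.
2. In this regime the one-sided ladder is asymptotically as accurate as exact integration over the index, yet it uses only $1+\mu/\sigma$ evaluations per residual on average.

### 2.3 The largest gain

We now state the main result.

**Proposition 2.4 (Largest gain over SSIS).** Every monotone event satisfies
$$V_{\rm SSIS}\le\Lambda(\kappa)\,\sigma^2\le\Lambda(\kappa)\,V^*. \tag{3}$$
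Conversely, for every $\kappa>1$ and $\mu\in(0,1)$ there is a monotone event with these values for which the first inequality is an equality. This event satisfies
$$\frac{V_{\rm SSIS}}{V^*}\ge\Lambda(\kappa)\left(1+\sqrt{\frac{\kappa\Lambda(\kappa)\mu}{1-\mu}}\right)^{-2}, \tag{4}$$
and the one-sided ladder achieves the gain on the right. Letting $\mu\to0$ yields (1).

Some gain is available under a mild condition on the profile.

**Proposition 2.5 (Strict improvement).** If the profile of a monotone event takes arbitrarily small positive values, then $V^*<V_{\rm SSIS}$.

**Remark 2.6.**

1. As $\kappa\to\infty$, $\Lambda(\kappa)=\frac12\log\kappa+\log\log\kappa+\frac12+o(1)$. For $\kappa=10^2,10^4,10^6$ its values are about $5.1$, $7.8$ and $10.4$.
2. By the last part of Proposition 2.1, the limit $\Lambda(\kappa)$ also applies to methods that integrate out the index exactly at the cost of one evaluation.
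3. The lower bound is a worst case over events with nearly the same profile. Larger gains on a particular event are possible, but they must come from further structure, such as smoothness in $\boldsymbol y$.

### 2.4 Connection to other techniques

Computing $U(\boldsymbol Y)$ by root finding is known as line sampling (Koutsourelakis et al., 2004) or preintegration (see Liu and Owen, 2022). The ladders replace the root search by randomized rounding; the two-sided one is subtractive dithering (Schuchman, 1964). Cost times variance is the usual efficiency criterion (Glynn and Whitt, 1992), and randomized multilevel estimators (Rhee and Glynn, 2015) would also give $V^*=O(\sigma^2)$. Propositions 2.1 and 2.2 add optimality among all algorithms and explicit constants.

SSIS extracts one bit from each sample of $U$, which links it to one-bit mean estimation; see Kipnis and Duchi (2022) for location families. The closest result we know is due to Lau and Scarlett (2026). For distributions with standard deviation at most $\sigma$, they show that using one bit per sample multiplies the worst-case sample size for accuracy $\varepsilon$ by a factor of order $\log(\sigma/\varepsilon)$. A logarithmic loss is thus known in that model, up to constants. Proposition 2.4 gives the exact loss in terms of the variance reduction, against competitors that may question a sample repeatedly and pay for every question. The integral $c$ is the functional $J_1$ of Bobkov and Ledoux (2019); we have not found inequality (3) in the literature.

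The proofs use several classical tools: random instances (Bakhvalov, 1959), the van Trees inequality (Gill and Levit, 1995), the design duality of Elfving (1952), and the time change that makes the standardized Brownian bridge stationary (Anderson and Darling, 1952).

## 3 Sampling without a calibration stage

Optimal SSIS needs an estimate of the whole function $m$, whereas the one-sided ladder needs only a step size. The following algorithm takes the step from its own running sum.

**Algorithm 3.1 (Self-tuning ladder).** Given a number $k$ of residuals and constants $\lambda,\mu_0>0$, set $B_0=\mu_0$.

1. For $i=1,\dots,k$:
   - Set $\varepsilon_i=\lambda/(i+\lambda^2)$ and $\Delta_i=\varepsilon_iB_{i-1}$.
   - Draw a residual $\boldsymbol Y_i$ and $\xi_i\sim{\rm U}(0,1)$ independently.
   - Find $K_i=\#\{j\ge0:\Delta_i(\xi_i+j)<U(\boldsymbol Y_i)\}$. To do so, ask whether $K_i+1\ge2,4,8,\dots$ until the answer is no, and then bisect (Bentley and Yao, 1976).
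   - Set $B_i=B_{i-1}+\Delta_iK_i$.
2. Return $\hat\mu=(B_k-B_0)/k$.

**Proposition 3.2 (Finite-sample guarantee).** For every monotone event, $\hat\mu$ is unbiased and the expected number of evaluations is at most
$$k\,(1+8/\lambda)+8\lambda(1+\log k)+3\log(1+k\mu/\mu_0).$$
If $\mu_0\le\mu$, then ${\rm Var}(\hat\mu)\le(\sigma^2+\lambda\mu^2)/k$.

**Remark 3.3.**

1. A very crude lower bound $\mu_0$ suffices, since it enters the cost only through an additive logarithm.
2. For $\mu_0\le\mu$ and $k\to\infty$, cost times variance is asymptotically at most $(1+8/\lambda)(\sigma^2+\lambda\mu^2)$. This is $(1+o(1))V^*$ whenever $1\ll\lambda\ll\sigma^2/\mu^2$.

## 4 Examples

### 4.1 Linear model

The first test case of Hintz et al. (2021) is the event $\{\alpha T+\sqrt{1-\alpha^2}\,Y>l\}$, with $T$ and $Y$ independent and standard normal.

**Proposition 4.1 (Gain in the linear model).** For fixed $\alpha\in(0,1)$ and $l\to\infty$, we have $\sigma/\mu\to\infty$ and
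$$\frac{V_{\rm SSIS}}{V^*}\sim l\,\sqrt{\frac{2\pi\alpha^2(1-\alpha^2)}{(2-\alpha^2)^3}}.$$

The one-sided ladder therefore improves on optimal SSIS by a factor of order $\sqrt{\log(1/\mu)}$, for any fixed strength $\alpha<1$ of the index. For their choices $\alpha^2=0.7$ and $\alpha^2=0.99$, the asymptotic gains are about $0.77\,l$ and $0.25\,l$.

### 4.2 Credit portfolios

In the Gaussian model of Glasserman and Li (2005), obligor $j$ defaults when $\boldsymbol a_j^\top\boldsymbol Z+b_j\epsilon_j>x_j$, where $b_j>0$ and $x_j$ is finite. Let $T=\boldsymbol\beta^\top\boldsymbol Z$, and suppose that $\boldsymbol a_j^\top\boldsymbol\beta>0$ for all $j$, as for the positive loadings and index weights of Hintz et al. The loss is then nondecreasing in $T$ for a fixed residual, so Proposition 2.4 applies to its tail probabilities. For a loss level strictly between zero and the total exposure, $m(t)$ is positive and tends to zero as $t\to-\infty$. By Proposition 2.5, SSIS can be strictly improved at every such level.

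In the $t$-copula model, $x_j$ is replaced by $x_j/\sqrt W$ for a common shock $W$. If all $x_j$ are positive and the loadings and index weights are nonnegative, the loss is also monotone along their index $T_1$, so Proposition 2.4 applies there as well.

## 5 Concluding remarks

For events monotone in the index, the largest local minimax gain over optimal SSIS is exactly $\Lambda(\kappa)$. Optimal SSIS is thus within a logarithmic factor of the best use of the index and its profile, and reusing residuals recovers this factor on suitable rare events.

We have not determined the best constant in Proposition 2.2, which lies between $9/4$ and $2.62$. The corresponding questions for general payoffs and for several indices also remain open.

## Appendix

We use the following *mixing step* twice. Suppose that finitely many bounded procedures have outputs $Z_i$ with $\mathbb E(Z_i^2)\le b_i^2$, where $b_i>0$, and mean costs at most $n_i$. Run procedure $i$ with probability $\pi_i\propto b_i/\sqrt{n_i}$ and return $Z=Z_i/\pi_i$. Then $\mathbb E(Z\mid u)=\sum_i\mathbb E(Z_i\mid u)$ and
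$$\mathbb E(N)\,\mathbb E(Z^2)\le\Big(\sum_i\pi_in_i\Big)\Big(\sum_ib_i^2/\pi_i\Big)=\Big(\sum_ib_i\sqrt{n_i}\Big)^2. \tag{5}$$

### Proof of Proposition 2.1

Let $V_{\rm line}$ denote the infimum over line rules.

*Step 1: upper bound.* Fix a line rule, with mean cost $\bar N$ and variance $V$ under $p$. Given its random seed, $N$ and $Z$ are bounded step functions of $u$ with a bounded number of steps. Hence $\mathbb E(N)$ and ${\rm Var}(Z)$ are continuous in the profile for the supremum norm. Given $\eta>0$, choose $\delta$ so that they are at most $\bar N+\eta$ and $V+\eta$ throughout the $\delta$-neighborhood of $p$.

Average the rule over $k=\lfloor n/(\bar N+2\eta)\rfloor$ independent residuals, and return $0$ if the budget $n$ runs out. By Hoeffding's inequality, this happens with probability exponentially small in $n$, uniformly on the neighborhood. The mean squared error is therefore at most $(V+\eta)/k+o(1/n)$. Letting $\eta\to0$ and optimizing the rule gives $V^*\le V_{\rm line}$.

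*Step 2: lower bound when $U$ takes finitely many values.* A *tree* is a deterministic strategy that asks at least one question about $U$, and in which every question splits the set of atoms that are still possible. Identifying questions that make the same split, there are finitely many trees.

For a tree $\tau$, let $n_\tau\ge1$ be its mean number of questions. Let $\Pi_\tau$ be conditional expectation given its answers, acting on centered functions $h$ of $U$. Define
$$\|h\|_\circ=\max_\tau\frac{\|\Pi_\tau h\|_2}{\sqrt{n_\tau}},\qquad D(p)=\max_{\|h\|_\circ\le1}\mathbb E\big(h(U)U\big).$$
The first expression is a norm, because some tree identifies $U$. We claim that
$$\liminf_{n\to\infty}n\,r_n(p,\delta)\ge D(p)^2\qquad\text{for all }\delta>0. \tag{6}$$

Let $h$ attain $D=D(p)$, and take $\theta_0>0$ with $\theta_0\|h\|_\infty\le\min(\delta,1)/2$. For $|\theta|\le\theta_0$, let $P_\theta$ have density $1+\theta h$ with respect to the law of $U$. Its mean is $\mu_\theta=\mu+\theta D$, its profile is within $\delta/2$ of $p$, and its score is $h_\theta=h/(1+\theta h)$. Let $\Gamma(\theta)$ be $\|h_\theta\|_\circ^2$ computed under $P_\theta$. Then $\Gamma$ is continuous and $\Gamma(0)=1$.

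Partition the residual space into $M$ cells of equal probability. Define a random monotone event by setting $U(\boldsymbol y)=U_j$ on cell $j$, where $U_1,\dots,U_M$ are independent with law $P_\theta$. Fix an algorithm and its seed. Its first $i$ answers say exactly that $U_j\in C_{j,i}$ for all $j$, for certain sets of atoms $C_{j,i}$. Their likelihood is $\prod_jP_\theta(C_{j,i})$, so their score is
$$\sum_jH_{j,i},\qquad H_{j,i}=\mathbb E_\theta\big(h_\theta(U_j)\mid\text{first $i$ answers}\big).$$
The processes $(H_{j,i})_i$ are martingales starting at zero, and at most one of them moves at each step. They are therefore orthogonal, and the Fisher information of all the answers is $I(\theta)=\sum_j\mathbb E_\theta(H_{j,n}^2)$.

Let $N_j$ be the number of evaluations in cell $j$. Given the values in all other cells, the informative questions about $U_j$ either form a tree or are absent. Thus $\mathbb E_\theta(H_{j,n}^2)\le\Gamma(\theta)\mathbb E_\theta(N_j)$, and summing gives $I(\theta)\le n\Gamma(\theta)$.

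Give $\theta$ the prior density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. For a finite experiment with smooth positive probabilities, the van Trees inequality says that every estimator of $\theta$ has Bayes mean squared error at least $1/(\sup I+\pi^2/\theta_0^2)$. Averaging over the seed gives
$$\mathbb E(\hat\mu_n-\mu_\theta)^2\ge\frac{D^2}{n\max_{|\theta|\le\theta_0}\Gamma(\theta)+\pi^2/\theta_0^2}. \tag{7}$$

We may assume that $\hat\mu_n\in[0,1]$. The left side of (7) is then at most the algorithm's worst-case risk on the $\delta$-neighborhood plus
$$\mathbb P(\|p_\Psi-p\|_\infty>\delta)+2\,\mathbb E|\mu_\Psi-\mu_\theta|.$$
Both terms vanish as $M\to\infty$, by the law of large numbers. So the right side of (7) bounds $r_n(p,\delta)$ from below. Letting $n\to\infty$ and then $\theta_0\to0$ proves (6).

*Step 3: duality and discretization.* Let $p$ be arbitrary and let $\varepsilon<\min(\delta,\sigma)$. Choose a grid $0=s_0<\dots<s_J=1$ with $J=O(1/\varepsilon)$ and mesh at most $\varepsilon$, such that
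$$\mathbb P(0<U\le s_1)\le\varepsilon,\qquad \mathbb P(s_{j-1}<U<s_j)\le\varepsilon\quad\text{for all }j.$$
Equally spaced points, quantiles of $U$ and one point near zero provide such a grid. Put $U'=0$ if $U\le s_1$, and $U'=s_j$ if $U\in(s_{j-1},s_j]$ with $j\ge2$. Then $|U'-U|\le\varepsilon$, and the profile $p'$ of $U'$ satisfies $\|p'-p\|_\infty\le\varepsilon$. Let $\mu'=\mathbb E(U')$.

In finite dimensions, the norm dual to $\|\cdot\|_\circ$ assigns to a function the minimum of $\sum_\tau\sqrt{n_\tau}\|h_\tau\|_2$ over its decompositions $\sum_\tau h_\tau$ with $h_\tau$ in the range of $\Pi_\tau$. Hence there is a decomposition
$$U'-\mu'=\sum_\tau h_\tau\qquad\text{with}\qquad\sum_\tau\sqrt{n_\tau}\,\|h_\tau\|_2=D(p').$$
Each tree for $U'$ can be run by asking about $u$ at interior grid points. This computes $h_\tau$ at mean cost $n_\tau$ and extends it to a function on $[0,1]$ that is constant on grid cells.

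One more procedure removes the discretization bias. It finds the grid cell of $u$ by bisection and asks one question at a uniform point of that cell. Let $\tilde u$ be the right endpoint of the cell if the answer is yes and the left endpoint otherwise, so that $\mathbb E(\tilde u\mid u)=u$. The procedure returns $\tilde u-\mu'-\sum_\tau h_\tau(u)$. Under $p$, this equals $\tilde u-U'$ almost surely and has absolute value at most $\varepsilon$.

Mix this procedure with the trees that have $h_\tau\ne0$, and add $\mu'$. The result is a line rule, so (5) gives
$$\sqrt{V_{\rm line}}\le D(p')+\varepsilon\sqrt{\lceil\log_2J\rceil+1}.$$
Moreover, $r_n(p,\delta)\ge r_n(p',\delta-\varepsilon)$. Applying (6) to $p'$ and letting $\varepsilon\to0$ yields $\liminf_n n\,r_n(p,\delta)\ge V_{\rm line}$, as required.

Finally, suppose that an evaluation reveals $U(\boldsymbol y)$. Step 2 then applies with the single strategy that reveals $U$ at cost one. In this case $\|\cdot\|_\circ=\|\cdot\|_2$ and $D(p')^2={\rm Var}(U')$, which tends to $\sigma^2$. ∎

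### Proof of Proposition 2.2

Every line rule has $N\ge1$ and ${\rm Var}(Z)\ge{\rm Var}(\mathbb E(Z\mid U))=\sigma^2$. The one-question rule with $g\propto v+\eta$ and $\eta\downarrow0$ gives $V^*\le V_{\rm SSIS}$.

For the one-sided ladder, $K=\lceil u/\Delta-\xi\rceil$ is supported on two adjacent integers. Its mean is $u/\Delta$, and its variance is at most $u/\Delta$. Since $N=K+1$,
$$\mathbb E(N)\,{\rm Var}(Z)\le(1+\mu/\Delta)(\sigma^2+\Delta\mu),$$
which equals $(\sigma+\mu)^2$ at $\Delta=\sigma$.

For the two-sided ladder, $Z-u$ is uniform on $(-\Delta/2,\Delta/2)$, and $N=2+\lfloor|u-S|/\Delta\rfloor$ almost surely. With $x=|u-\mu|/\Delta$, this gives $\mathbb E(N\mid u)=2+(x-\frac12)_+\le2+x^2/2$. Hence
$$\mathbb E(N)\,{\rm Var}(Z)\le\Big(2+\frac{\sigma^2}{2\Delta^2}\Big)\Big(\sigma^2+\frac{\Delta^2}{12}\Big).$$
At $\Delta=3^{1/4}\sigma$, the right side is $(2+\frac1{24}+\frac1{\sqrt3})\sigma^2<2.62\,\sigma^2$.

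For the last claim, let $h$ take the three *central* values $-\sqrt{3/2},\,0,\,\sqrt{3/2}$ with probabilities $\frac14,\,\frac12-2\eta,\,\frac14$. Let it take the two *outer* values $\pm\sqrt{3/(4\eta)}$ with probability $\eta$ each. Put $U=\frac12+bh$, with $b>0$ small enough that $U\in[0,1]$. Then $\|h\|_2^2=9/4$ and $\mathbb E(hU)=\frac32\sigma$.

Consider a tree whose leaves isolate $e$ of the outer atoms and are separated by $k$ cuts between central atoms. As $\eta\to0$, each isolated outer atom contributes $3/4$ to $\|\Pi_\tau h\|_2^2$. The other leaves together contribute $0$, $1/2$ or $3/4$ for $k=0,1,2$.

The depth of a leaf is at least the number of cuts that bound it. When $k=e=2$, some central leaf has depth at least three, because a leaf of depth two bounded by two cuts must adjoin the first cut. This gives the following limits.

| | $\lim\lVert\Pi_\tau h\rVert_2^2$ for $e=0,1,2$ | lower bound on $\lim n_\tau$ |
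|---|---|---|
| $k=0$ | $0,\ 3/4,\ 3/2$ | $0,\ 1,\ 2$ |
| $k=1$ | $1/2,\ 5/4,\ 2$ | $1,\ 5/4,\ 2$ |
| $k=2$ | $3/4,\ 3/2,\ 9/4$ | $3/2,\ 7/4,\ 9/4$ |

Thus $\|h\|_\circ\le1+o(1)$, and (6) gives $V^*\ge(9/4-o(1))\sigma^2$. ∎

### Proof of Proposition 2.4

Let $S$ have the optimal SSIS density $v/c$, let
$$G=\tfrac12\log\frac{1-p(S)}{p(S)},$$
and let $G'$ be an independent copy of $G$. We first express $\sigma^2$ and $\kappa$ through the law of $G$.

For $s\le s'$, the covariance of $\mathbf 1\{U>s\}$ and $\mathbf 1\{U>s'\}$ is $p(s')(1-p(s))$. It vanishes if $v(s)v(s')=0$. Otherwise the correlation is
$$\varrho(s,s')=\sqrt{\frac{p(s')(1-p(s))}{p(s)(1-p(s'))}}. \tag{8}$$
Since $U=\int_0^1\mathbf 1\{U>s\}\,{\rm d}s$, integrating the covariances gives
$$\sigma^2=c^2\,\mathbb E\big(e^{-|G-G'|}\big). \tag{9}$$
Also, $c\,\mathbb E(e^{-G})=\int_{\{v>0\}}p\le\mu$ and $c\,\mathbb E(e^{G})=\int_{\{v>0\}}(1-p)\le1-\mu$. Therefore
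$$\mathbb E(e^G)\,\mathbb E(e^{-G})\le\kappa, \tag{10}$$
with equality if $v>0$ on $(0,1)$.

Both (9) and (10) are unchanged by translating $G$. Let $\nu$ be the translate of its law for which $e^x$ and $e^{-x}$ have equal integrals. Then $\int\cosh x\,{\rm d}\nu(x)\le\sqrt\kappa$. If $\kappa=1$, this forces $\nu$ to be a point mass, and $\sigma^2=c^2$.

Suppose that $\kappa>1$, and let $\nu_0$ be uniform on $[-a,a]$ with $a$ as in (1). Then $\int\cosh x\,{\rm d}\nu_0(x)=\sqrt\kappa$. The bilinear form
$$\langle\nu,\nu'\rangle=\iint e^{-|x-y|}\,{\rm d}\nu(x)\,{\rm d}\nu'(y)$$
is positive semidefinite, because $e^{-|x|}$ is the characteristic function of the Cauchy law. Direct integration gives
$$\int e^{-|x-y|}\,{\rm d}\nu_0(y)=\frac{\cosh((|x|-a)_+)-e^{-a}\cosh x}{a}\ge\frac{1-e^{-a}\cosh x}{a},$$
with equality on $[-a,a]$. Consequently,
$$\langle\nu,\nu_0\rangle\ge\frac{1-e^{-a}\sqrt\kappa}{a}=\langle\nu_0,\nu_0\rangle=\frac{2a-1+e^{-2a}}{2a^2}=\frac1{\Lambda(\kappa)}.$$
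It follows that $\langle\nu,\nu\rangle\ge2\langle\nu,\nu_0\rangle-\langle\nu_0,\nu_0\rangle\ge1/\Lambda(\kappa)$. Together with (9) and $\sigma^2\le V^*$, this proves (3).

For the converse, we construct a profile for which $G$ is uniform. Choose $b$ with $\mu=1/(1+e^{2b})$, and set $H=2\cosh b\sinh a$. For $x\in(b-a,b+a)$, define
$$s(x)=\frac{\sinh x-\sinh(b-a)}{H},\qquad p(s(x))=\frac{e^{-x}}{2\cosh x}.$$
The map $s(\cdot)$ increases from $0$ to $1$, and $p$ is continuous and decreasing. So $p$ is the profile of a law on $[0,1]$. Since $\boldsymbol Y$ has no atoms, some function $U(\boldsymbol Y)$ has this law.

For this event, $v\,{\rm d}s={\rm d}x/(2H)$, and $G=x$ when $S=s(x)$. Hence $G$ is uniform on $(b-a,b+a)$. Moreover,
$$\int_0^1p\,{\rm d}s=\frac1{2H}\int_{b-a}^{b+a}e^{-x}\,{\rm d}x=\frac{e^{-b}}{2\cosh b}=\mu.$$
Equality in (10) shows that the variance reduction is $(\sinh(a)/a)^2=\kappa$, and (9) gives $V_{\rm SSIS}=\Lambda(\kappa)\sigma^2$. Thus $\mu^2/\sigma^2=\kappa\Lambda(\kappa)\mu/(1-\mu)$, and (4) follows from the ladder bound $(\sigma+\mu)^2$. ∎

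### Proof of Proposition 2.5

Fix $s$ with $0<p(s)<1$. By (8) and the assumption, there are $s'>s$ with $p(s')>0$ and $\varrho_0>\varrho(s,s')$ such that
$$(1+p(s))(1+\varrho_0)<2.$$
By right continuity of $p$, there are $\eta\in(0,s'-s)$ and $\varepsilon>0$ with the following two properties. First, $v\ge\varepsilon$ on $E=[s,s+\eta]\cup[s',s'+\eta]\subset(0,1)$. Second, $\varrho(s+r,s'+r)\le\varrho_0$ for $0\le r\le\eta$.

Put $e_r(u)=\mathbf 1\{u>r\}-p(r)$. Let $w=1-\varepsilon/v$ on $E$ and $w=1$ elsewhere. Then
$$u-\mu=\int_0^1w(r)e_r(u)\,{\rm d}r+\varepsilon\int_0^\eta\Big(\frac{e_{s+r}(u)}{v(s+r)}+\frac{e_{s'+r}(u)}{v(s'+r)}\Big){\rm d}r.$$
One importance-sampled question estimates the first term without bias, with a second moment arbitrarily close to $(\int wv)^2=(c-2\varepsilon\eta)^2$.

For the second term, draw $r\sim{\rm U}(0,\eta)$ and return $\varepsilon\eta$ times the integrand. The question at $s'+r$ is needed only if the answer at $s+r$ is yes. The mean cost is therefore at most $1+p(s)$, and the second moment is at most $2\varepsilon^2\eta^2(1+\varrho_0)$. By (5),
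$$\sqrt{V^*}\le c-2\varepsilon\eta+\varepsilon\eta\sqrt{2(1+p(s))(1+\varrho_0)}<c.\qquad∎$$

### Proof of Proposition 3.2

Given the past, $\Delta_iK_i$ is the output of a one-sided ladder. It has mean $\mu$ and variance at most $\sigma^2+\Delta_i\mu$. Hence $\hat\mu$ is unbiased and its summands are uncorrelated. If $\mu_0\le\mu$, then $\mathbb E(\Delta_i)=\varepsilon_i(\mu_0+(i-1)\mu)\le\lambda\mu$, which gives the variance bound.

Finding $K_i$ takes at most $1+2\log_2(1+K_i)$ evaluations. Put $U_i=U(\boldsymbol Y_i)$ and $A_i=\mu_0+U_1+\dots+U_i$. We first condition on all of $U_1,\dots,U_k$ and compare $B_i$ with $A_i$.

Given also the past, $B_i$ has mean $x=B_{i-1}+U_i$. It is supported on two points $x_-\le x\le x_+$ with $x_-\ge B_{i-1}$ and $x_+-x_-=\varepsilon_iB_{i-1}$. The conditional mean of $1/B_i$ is therefore
$$\frac1x\Big(1+\frac{(x-x_-)(x_+-x)}{x_-x_+}\Big)\le\frac{1+\varepsilon_i^2/4}{x}.$$
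Let $Q_i=A_i/B_i+B_i/A_i$. Adding $U_i$ to both $A_{i-1}$ and $B_{i-1}$ moves their ratio towards one. So the conditional mean of $Q_i$ is at most $(1+\varepsilon_i^2/4)Q_{i-1}$. Since $Q_0=2$ and $\sum_i\varepsilon_i^2\le1$,
$$\mathbb E(A_i/B_i\mid U_1,\dots,U_k)\le C:=2e^{1/4}.$$

It follows that $\mathbb E(K_i\mid U_1,\dots,U_k)\le CU_i/(\varepsilon_iA_{i-1})$. By Jensen's inequality,
$$\mathbb E\log(1+K_i)\le\mathbb E\log\frac{A_i+CU_i/\varepsilon_i}{A_{i-1}}\le\mathbb E\log\frac{A_i}{A_{i-1}}+\frac C{\varepsilon_i}\,\mathbb E\Big(\frac{U_i}{A_i}\Big).$$
Exchangeability gives $\mathbb E(U_i/A_i)\le1/i$. Summing over $i$ and applying Jensen's inequality once more,
$$\sum_{i=1}^k\mathbb E\log(1+K_i)\le\log(1+k\mu/\mu_0)+C\big(k/\lambda+\lambda(1+\log k)\big).$$
The cost bound follows because $2/\log2<3$ and $2C/\log2<8$. ∎

### Proof of Proposition 4.1

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function, and put $\gamma^2=1-\alpha^2$. Then $m(t)=\bar\Phi((l-\alpha t)/\gamma)$. With $h_1=\sqrt m\,\phi$ and $h_2=m\bar\Phi\phi$,
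$$c=\int h_1\sqrt{1-m}\,{\rm d}t,\qquad\mathbb E(U^2)=\int_0^12s\,p(s)\,{\rm d}s=2\int h_2\,{\rm d}t.$$
Set $t_0=\alpha l/(2-\alpha^2)$ and $\omega^2=2\gamma^2/(2-\alpha^2)$. Both $t_0$ and $l-\alpha t_0$ tend to infinity. From $\bar\Phi(z)\sim\phi(z)/z$ we obtain, for fixed $x$,
$$\frac{h_1(t_0+x)}{h_1(t_0)}\to e^{-x^2/(2\omega^2)},\qquad\frac{h_2(t_0+x)}{h_2(t_0)}\to e^{-x^2/\omega^2},\qquad m(t_0+x)\to0,$$
as well as $h_2(t_0)\sim h_1(t_0)^2/t_0$.

The two ratios are log-concave in $x$, equal one at $x=0$, and have limits in $(0,1)$ at $x=\pm1$. For large $l$ they are therefore bounded by a fixed exponentially decaying function. Dominated convergence gives
$$V_{\rm SSIS}\sim2\pi\omega^2h_1(t_0)^2,\qquad\mathbb E(U^2)\sim2\sqrt\pi\,\omega\,h_1(t_0)^2/t_0.$$
In particular, $\log\mathbb E(U^2)\sim-l^2/(2-\alpha^2)$, whereas $\log\mu^2\sim-l^2$. So $\sigma/\mu\to\infty$, and Proposition 2.2 gives $V^*\sim\mathbb E(U^2)$. Hence $V_{\rm SSIS}/V^*\sim\sqrt\pi\,\omega t_0$, which is the stated expression. ∎
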